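# One Coin per Discovery: The Shannon Limit of Model-X Split Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X Split Knockoffs control the False Discovery Rate (FDR) when selecting among $m$ linear transformations of a regression vector. They leave the analyst free to choose an auxiliary design and a statistic, and we ask how much power this freedom can buy. For every choice, oracle choices included, one run on $n$ i.i.d. observations makes at most $\{nI(X;Y)+\log(m+1)\}/c_q$ discoveries in expectation. Here $I$ is mutual information and $c_q$ is an explicit function of the FDR level $q$. A binary response at $q=0.2$ allows at most $2.39n+3.44$ expected discoveries, however strong the signal.

We then study Gaussian linear models with diverging signal-to-noise ratio $\rho$ and $k$ non-null transformations of comparable size, under growth conditions that make $k$ much larger than the dimension. There, $2k/\log_2(1+\rho)$ is the exact threshold sample size for full power over the whole framework. The existing normal construction attains it with an exponential-time statistic. Below the threshold, the equicorrelated form of that construction has vanishing power with every statistic.

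For all pairwise differences among $p$ items, every single run has vanishing power with $o(p^2)$ uniformly sampled comparisons. This order is sharp in the Bradley–Terry model with two score levels, where an elementary valid test already succeeds when $n\gg p\log p$.

## 1 Introduction

A selection procedure is judged by the errors it avoids and by the signals it finds. The False Discovery Rate (FDR) of Benjamini and Hochberg (1995) is the usual measure of the former. Knockoffs control it in finite samples, for fixed designs (Barber and Candès, 2015) and for random designs with a known distribution (Candès et al., 2018).

Cao, Sun and Yao (2024) carried fixed-design knockoffs over to linear transformations of the coefficients. Cao, Lin, Sun and Yao (2025), hereafter CLSY, then treated random designs, in the model

$$\mathbb E(Y\mid X)=f(X\beta^*),\qquad \gamma^*=D\beta^*,\tag{1}$$

where $X\in\mathbb R^p$ is a row vector and $D\in\mathbb R^{m\times p}$ is given. Their *Model-X Split Knockoffs* attach an auxiliary random design $A$ to $\gamma^*$ and build knockoffs for $A$. The method remains valid when $m\gg p$, as in its leading application to all $m=\binom p2$ pairwise differences. The law of $A$ is unrestricted, and CLSY propose to use this freedom to raise power.

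Less is known about the limits of such tuning. Power analyses of Model-X knockoffs mostly concern particular constructions or statistics (Liu and Rigollet, 2019; Wang and Janson, 2020; Spector and Janson, 2022). Spector and Fithian (2022) optimize the statistic for given knockoffs.

The closest earlier work is that of Li and Fithian (2021), who bound the power of all *fixed-X* knockoff filters. Their obstruction is collinearity, which makes individual variables hard to tell from their knockoffs, and it disappears as the noise tends to zero. We know of no earlier bound for all Model-X constructions that holds irrespective of the covariate law and the signal strength.

This paper gives such a bound. We start from the description by Spector and Fithian (2022) of the filter as a game, in which the analyst guesses which column of each pair is the real one. The answers are independent fair coins, and only the response carries information about them. Each discovery therefore uses up a fixed amount of that information. The cost is severe when $m\gg p$: although $p$ scores determine all $\binom p2$ differences, the filter demands a separate coin for each difference.

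Specifically, we prove the following.

1. **A capacity bound** (Theorem 3.1). The expected number of discoveries in one run is at most $\{nI(X;Y)+\log(m+1)\}/c_q$. This covers ordinary Model-X knockoffs as well, and the constant $c_q$ cannot be increased.
2. **An exact threshold** (Theorem 3.2). In Gaussian linear models satisfying the high-signal growth conditions (6), full power is impossible below $n^*=2k/\log_2(1+\rho)$ and attainable above it. The normal construction of CLSY suffices, with an exponential-time statistic, so no auxiliary design improves even its leading constant.
3. **The cost for pairwise differences** (Theorem 4.2). For two-level scores in linear, logistic and Bradley–Terry models, we find the optimal order of the sample size. It exceeds what an elementary valid test needs by a factor of $p$, up to logarithms.
4. **A trade-off between runs and samples** (Theorem 5.1). Averaging e-values over $K$ runs multiplies the capacity bound by at most a constant times $K$. In the balanced linear example, a gain of order $K$ is attained for $K=o(p/\log^2p)$.

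The proofs borrow several known tools. Exponential martingales for ordered knockoff signs appear in Katsevich and Ramdas (2020), and our change of measure is the usual one in coding converses (Verdú and Han, 1994). Under the normal construction, guessing the coins is the multiuser detection problem studied by Tanaka (2002). Our moment calculations for it follow the all-or-nothing analyses of sparse regression by Gamarnik and Zadik (2017) and Reeves, Xu and Zadik (2019). In those works the hidden vector is the regression parameter. Here it is randomness created by the method, so the limit persists even when $\beta^*$ is known.

Section 2 describes the procedures and Section 3 states the main limits. Sections 4 and 5 treat pairwise comparisons and aggregation. Proofs are in the Supplementary Material.

## 2 Methodology

The observations $(X_i,Y_i)$, $i\le n$, are i.i.d. and are stacked into $\mathbf X$ and $\mathbf Y$. The rows $D_j$ of $D$ are nonzero. Write $\mathcal H_1=\{j:\gamma_j^*\ne0\}$ and $k=|\mathcal H_1|\ge1$. Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. The level $q\in(0,1)$ is fixed.

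### 2.1 The Class of Split Knockoff Procedures

A *split knockoff procedure* consists of random $n\times m$ matrices $\mathbf A,\widetilde{\mathbf A}$ and a statistic $W=w(\mathbf Z,\mathbf A,\widetilde{\mathbf A},\mathbf Y)\in\mathbb R^m$. Here $\mathbf Z=\mathbf X-\mathbf AD$ is the matrix that CLSY denote by $\widetilde{\mathbf X}^A$. We require three properties.

- **(S1) Exchangeability.** The law of $(\mathbf Z,\mathbf A,\widetilde{\mathbf A})$ is unchanged when the columns $\mathbf A_j$ and $\widetilde{\mathbf A}_j$ are swapped, for any set of indices $j$.
- **(S2) Conditional independence.** Given $\mathbf X$, the pair $(\mathbf A,\widetilde{\mathbf A})$ is independent of $\mathbf Y$.
- **(S3) Flip-sign property.** Swapping the $j$th columns negates $w_j$ and preserves the other coordinates of $w$.

The rows of $(\mathbf A,\widetilde{\mathbf A})$ need not be independent or identically distributed, and every choice may depend on the true law of the data. Our bounds also cover randomized statistics, by conditioning on the independent seed. Ordinary Model-X knockoffs are the case $D=I_p$, $\mathbf A=\mathbf X$.

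The selected set is $\widehat{\mathcal S}=\{j:W_j\ge T\}$, where $T$ is the smallest nonzero value $t$ among the $|W_j|$ such that

$$\frac{1+|\{j:W_j\le-t\}|}{1\vee|\{j:W_j\ge t\}|}\le q,\tag{2}$$

and $T=\infty$ if there is none. Put

$$R=|\widehat{\mathcal S}|,\qquad \mathrm{TPP}=|\widehat{\mathcal S}\cap\mathcal H_1|/k .$$

All our impossibility results also hold when the "$1+$" in (2) is dropped.

Suppose that the law of $Y$ given $X$ depends only on $X\beta^*$, as it does in all our examples. Swapping null columns preserves $\mathbf X\beta^*=\mathbf Z\beta^*+\mathbf A\gamma^*$, and hence the joint law with $\mathbf Y$. Rule (2) then has $\mathrm{FDR}\le q$ (CLSY, Theorem 3.1).

### 2.2 The Normal Construction

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and set $\alpha_0=\max\{\alpha:\alpha D^\top D\preceq\Sigma\}$. The normal construction of CLSY has parameters $\alpha\in(0,\alpha_0]$ and $s\in[0,2\alpha]^m$. Its rows are i.i.d. centered Gaussian, with $(A,\widetilde A)$ independent of $Z$ and

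$$\operatorname{Cov}(A)=\operatorname{Cov}(\widetilde A)=\alpha I_m,\qquad \operatorname{Cov}(A,\widetilde A)=\alpha I_m-\operatorname{diag}(s).$$

We call it *equicorrelated* if all $s_j$ are equal. Define

$$\boldsymbol\Delta=\tfrac12(\mathbf A-\widetilde{\mathbf A}),\qquad \bar{\mathbf A}=\tfrac12(\mathbf A+\widetilde{\mathbf A}),\qquad \mathbf C=\mathbf Z+\bar{\mathbf A}D .$$

Then $\mathbf X=\mathbf C+\boldsymbol\Delta D$. The entries $\Delta_{ij}\sim\mathcal N(0,s_j/2)$ are independent of each other and of $(\mathbf Z,\bar{\mathbf A})$.

### 2.3 Best-Swap $W$-statistics

To attain the limit, we search for the assignment of real and knockoff columns that fits the response best.

1. Regress $\mathbf Y$ on $\mathbf C$ by least squares. Let $t_j$ be the usual $t$-statistic for the contrast $D_j$, and put $\widehat{\mathcal H}=\{j:|t_j|>3\sqrt{\log m}\}$. If the $t_j$ are undefined, take $\widehat{\mathcal H}=\emptyset$.
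2. For each $u\in\{\pm1\}^{\widehat{\mathcal H}}$, let $\mathrm{RSS}(u)$ be the residual sum of squares from regressing $\mathbf Y$ on
$$\mathbf X(u)=\mathbf C+\sum_{j\in\widehat{\mathcal H}}u_j\boldsymbol\Delta_jD_j.\tag{3}$$
3. Let $W_{\widehat{\mathcal H}}$ be the average of all minimizers of $\mathrm{RSS}$. Set the other coordinates of $W$ to zero.

Swapping column $j$ preserves $\mathbf C$ and $\widehat{\mathcal H}$ and negates $\boldsymbol\Delta_j$, so (S3) holds. The statistic uses neither $\beta^*$ nor the noise level. Its running time is exponential in $|\widehat{\mathcal H}|$.

### 2.4 A Benchmark for Pairwise Differences

Let $D$ be the difference operator of the complete graph, and put $U_{ij}=Y_iX_iD_j^\top$. Our benchmark is the self-normalized Bonferroni test that selects $j$ when

$$\Big(\sum_iU_{ij}\Big)^2>2\log(2m/q)\sum_iU_{ij}^2 .\tag{4}$$

Suppose that the coordinates of $X$ are exchangeable and that the law of $Y$ given $X$ depends only on $X\beta^*$. For a null pair $j$, exchanging its two coordinates preserves the law of $(X_i,Y_i)$ and negates $U_{ij}$. By Hoeffding's inequality, conditional on the $|U_{ij}|$, this pair is selected with probability at most $q/m$. Thus (4) controls the familywise error rate, and hence the FDR, for every $n$ and every link.

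## 3 Power Limits of Model-X Split Knockoffs

The information cost of one discovery at level $q$ is

$$c_q=\log\frac2{1+q}+q\log\frac{2q}{1+q}=(1+q)\Big\{\log2-h\Big(\frac1{1+q}\Big)\Big\}.\tag{5}$$

It lies in $(0,\log 2)$ and tends to $\log2$ as $q\to0$. To describe the cost of a given power, let

$$\psi_q(\pi)=\begin{cases}c_q\pi,&0\le\pi\le1/(1+q),\\ \log2-h(\pi),&1/(1+q)\le\pi\le1.\end{cases}$$

This function is continuous and increases strictly from $0$ to $\log2$.

**Theorem 3.1.** *Every split knockoff procedure satisfies the following.*

1. *The number of discoveries obeys*
$$\mathbb ER\le\frac{nI(X;Y)+\log(m+1)}{c_q}.$$
2. *If $Y$ takes at most $L$ values, then $\mathbb P(R\ge x)\le L^ne^{-c_qx}$ for all $x\ge0$, and $\mathbb ER\le(n\log L+1)/c_q$. This part does not need (S2).*
3. *Let $G$ be a probability law that dominates the conditional laws of $Y$ given $X$, and let $\Lambda=\sum_i\log\frac{dP_{Y\mid X_i}}{dG}(Y_i)$. For all $t\in\mathbb R$ and $\pi\in(0,1]$,*
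$$\mathbb P(\mathrm{TPP}\ge\pi)\le\mathbb P(\Lambda>t)+e^{t-k\psi_q(\pi)}.$$

The proof is in Supplementary Material Section A, together with an example showing that $c_q$ cannot be increased in parts 1 and 2. CLSY use the level $q=0.2$, for which $c_q=0.2911\ldots$. A binary response then gives $\mathbb ER\le2.39n+3.44$, for every $D$, every covariate law and every signal strength.

**Exact Threshold: Normal Distributions.** Consider a sequence of models

$$X\sim\mathcal N(0,\Sigma),\qquad Y=X\beta^*+z,\qquad z\sim\mathcal N(0,1)\text{ independent of }X,$$

with $\Sigma\succ0$. Unit noise variance is only a normalization. Define

$$\rho=\beta^{*\top}\Sigma\beta^*,\quad \gamma_{\min}=\min_{j\in\mathcal H_1}|\gamma_j^*|,\quad \rho_0=\alpha_0k\gamma_{\min}^2,\quad \kappa=\max_jD_j\Sigma^{-1}D_j^\top,$$

and note that $\rho_0\le\alpha_0\|\gamma^*\|_2^2\le\rho$. With $n^*=2k/\log_2(1+\rho)$, assume

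$$\rho\to\infty,\qquad \frac{\log\rho_0}{\log\rho}\to1,\qquad p+\frac{\kappa\rho\log m}{\gamma_{\min}^2}=o(n^*).\tag{6}$$

The second condition says, on a logarithmic scale, that the non-null transformations are comparable in size and account for the signal. The third says that estimating $\beta^*$ and locating $\mathcal H_1$ take far fewer than $n^*$ observations. Section 4 verifies (6) for pairwise differences.

**Theorem 3.2.** *Assume (6), and let $n/n^*\to a\in(0,\infty)$.*

1. *If $a<1$, let $\pi_q(a)<1$ solve $\psi_q(\pi)=a\log2$. Every split knockoff procedure has $\mathbb P(\mathrm{TPP}\ge\pi)\to0$ for each $\pi>\pi_q(a)$.*
2. *If $a>1$, the normal construction with $\alpha=s_1=\dots=s_m=\alpha_0$ and the best-swap statistic has $\mathrm{TPP}\to1$ in probability.*
3. *If $0<a'<a\le1$, retain each row of $D$ independently with probability $a'$, and apply the procedure of part 2 to the retained rows. Then $\mathrm{TPP}\to a'$ in probability.*
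4. *If $a<1$, every equicorrelated normal construction has $R/k\to0$ in probability, with every flip-sign statistic.*

Parts 1–3 are proved in Supplementary Material Section B, and part 4 in Section C.

Parts 1 and 2 identify $n^*$ as the threshold for the whole framework. Below it, the supremum of attainable limiting powers lies between $a$ and $\pi_q(a)$, and these bounds meet as $q\to0$. Part 4 applies in particular to the Split LASSO statistic of CLSY, with any swap-invariant choice of tuning parameters. Under the equicorrelated construction, the best limiting power thus jumps from zero to one at $n^*$.

## 4 Pairwise Comparisons

Throughout this section $D$ is the difference operator of the complete graph, so $m=\binom p2$. In the *comparison design*,

$$X=\xi D_J,\qquad \mathbb P(Y=\pm1\mid X)=f(\pm X\beta^*),\qquad f(x)+f(-x)=1,$$

where $J$ is a uniformly random pair and $\xi$ is an independent fair sign. CLSY take $\xi=1$. Multiplying each of their observations $(X_i,Y_i)$ by a fair sign gives the version above.

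**Corollary 4.1.** *In either version of the comparison design, for every such link $f$ and every non-constant $\beta^*$, every split knockoff procedure satisfies*

$$\mathbb E\,\mathrm{TPP}\le\frac{\log2}{c_q}\cdot\frac nm+\frac{\log(m+1)}{c_q(p-1)}.$$

*Proof.* The response to a null pair is a fair coin, so $I(X;Y)\le(k/m)\log2$. A non-constant $\beta^*$ has $k\ge p-1$. Divide Theorem 3.1(1) by $k$. ∎

The bound includes procedures that compare two items through their common opponents. The bootstrap+ construction of CLSY alters the sample, but it obeys the same bound for a simpler reason. An unobserved pair has $\mathbf A_j=\widetilde{\mathbf A}_j=0$ and therefore $W_j=0$, so $\mathbb E\,\mathrm{TPP}\le n/m$.

To see that this loss is due to the method, let $\beta^*$ have $r$ entries equal to one and the rest equal to zero, with $1\le r\le p/2$. Then $k=r(p-r)$, and $\gamma^*$ is sparse when $r=o(p)$. We consider three models.

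- **Linear:** $X\sim\mathcal N(0,I_p)$ and $Y=X\beta^*+z$.
- **Logistic:** $X\sim\mathcal N(0,I_p)$ and $\mathbb P(Y=\pm1\mid X)=1/(1+e^{\mp X\beta^*})$.
- **Bradley–Terry:** the comparison design with the logistic link.

| Model | Split knockoff scale $n_{\rm kn}$ | Benchmark scale $n_{\rm b}$ |
|---|---|---|
| Linear, with $r\to\infty$ | $2r(p-r)/\log_2(1+r)$ | $r\log p$ |
| Logistic | $rp$ | $r\log p$ |
| Bradley–Terry | $p^2$ | $p\log p$ |

**Theorem 4.2.** *Let $p\to\infty$ with these two-level scores. All limits below are in probability.*

1. *In the linear model with $r\to\infty$, condition (6) holds. Hence Theorem 3.2 applies with $n^*=n_{\rm kn}$.*
2. *In the two binary models, every split knockoff procedure has $\mathrm{TPP}\to0$ if $n/n_{\rm kn}\to0$. If $n/n_{\rm kn}\to\infty$, a polynomial-time split knockoff procedure that does not use $\beta^*$ has $\mathrm{TPP}\to1$.*
3. *In all three models, test (4) controls the FDR for every $n$, and has $\mathrm{TPP}\to1$ if $n/n_{\rm b}\to\infty$.*

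The proof is in Supplementary Material Section D.

*Remark.* The linear threshold cannot be seen by examining one hypothesis at a time. Take the normal construction of Theorem 3.2(2), and reveal $\beta^*$ and the true assignment of every column pair except a non-null $j$. What remains is to distinguish $\boldsymbol\Delta_j$ from $-\boldsymbol\Delta_j$ in unit noise. Since $\mathbb E\|\boldsymbol\Delta_j\|_2^2=n/(2p)$, this is easy once $n\gg p$. For $r=\lfloor p/2\rfloor$, the actual threshold is $n^*\sim p^2/(2\log_2p)$, because all the coins must be read from the same $n$ responses.

## 5 Aggregation by E-values

CLSY suggest e-values as a way to reduce the randomness of their method. Consider $K$ split knockoff procedures run on the same data, with any dependence between runs and any positive thresholds $T_1,\dots,T_K$. Following Ren and Barber (2024), let

$$S_t=\{j:W_j^{(t)}\ge T_t\},\qquad N_t=|\{j:W_j^{(t)}\le-T_t\}|,\qquad e_j=\frac mK\sum_{t=1}^K\frac{\mathbf 1\{j\in S_t\}}{1+N_t}.$$

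The e-BH procedure (Wang and Ramdas, 2022) selects the union $\widehat{\mathcal S}_e$ of all nonempty sets $S$ with $\min_{j\in S}e_j\ge m/(q|S|)$. It controls the FDR when each run is valid and uses the threshold (2); see Ren and Barber (2024, Theorem 3 and Remark 3).

**Theorem 5.1.**

1. *Every such aggregate satisfies*
$$\mathbb E|\widehat{\mathcal S}_e|\le\frac{K\{nI(X;Y)+\log(m+1)\}}{(1-\sqrt q)\,c_{\sqrt q}}.$$
2. *Take the linear model of Section 4 with $r=\lfloor p/2\rfloor$ and $K=o(p/\log^2p)$. If $Kn/n^*\to0$, every aggregate has $\mathrm{TPP}\to0$ in probability. If $Kn/n^*\to a\in(1,\infty)$, an FDR-controlling aggregate of best-swap runs has $\mathrm{TPP}\to1$ in probability.*

The proof is in Supplementary Material Section E. The successful aggregate gives each run its own subset of the hypotheses, so that the same responses are reused to decode different coins.

## 6 Conclusion

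A single run of Model-X Split Knockoffs is limited by the information in the response, whatever the auxiliary design. Under (6), the existing normal construction already attains the optimal threshold for full power. Improving on that threshold requires leaving the single-run framework.

We have not determined the optimal power below $n^*$ at fixed $q$, nor whether a polynomial-time statistic attains $n^*$. Our bounds do not cover e-values boosted by conditional calibration (Lee and Ren, 2024).

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Barber, R. F. and Candès, E. J. (2019). A knockoff filter for high-dimensional selective inference. *Ann. Statist.* 47.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

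Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Cao, Y., Lin, H., Sun, X. and Yao, Y. (2025). Gold after randomized sand: Model-X Split Knockoffs for controlled transformation selection. arXiv:2507.01732.

Cao, Y., Sun, X. and Yao, Y. (2024). Controlling the false discovery rate in transformational sparsity: Split Knockoffs. *J. R. Stat. Soc. B* 86.

Gamarnik, D. and Zadik, I. (2017). High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

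Liu, J. and Rigollet, P. (2019). Power analysis of knockoff filters for correlated designs. arXiv:1910.12428.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86. Numbering follows arXiv:2205.15461.

Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50.

Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inform. Theory* 48.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.

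Wang, W. and Janson, L. (2020). A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304.

# Supplementary Material

## A Proof of Theorem 3.1

For $W\in\mathbb R^m$, let $R_q(W)$ be the largest value of $|\{j:W_j\ge t\}|$ over those $t>0$ for which

$$|\{j:W_j\le-t\}|\le q\,|\{j:W_j\ge t\}|.$$

Then $R\le R_q(W)$, with or without the "$1+$" in (2).

**Lemma A.1.** *If the law of $W$ is invariant under coordinatewise sign changes, then $\mathbb P\{R_q(W)\ge x\}\le e^{-c_qx}$ for all $x\ge0$.*

*Proof.* Condition on $|W|$ and list the nonzero coordinates by decreasing magnitude, breaking ties by index. Their signs are independent and fair. Starting from $1$, multiply by $2/(1+q)$ at each positive sign and by $2q/(1+q)$ at each negative sign. The two factors average to one, so the products form a nonnegative martingale of mean one.

At a prefix with $n_+$ positive signs and at most $qn_+$ negative signs, the product is at least $e^{c_qn_+}$, because $2q/(1+q)<1$. The maximal inequality for nonnegative martingales gives the claim. ∎

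Write $V=(\mathbf Z,\mathbf A,\widetilde{\mathbf A})$. By (S1) and (S3), Lemma A.1 applies to $w(V,y)$ for every fixed response vector $y$.

**Part 2.** A union bound over the $L^n$ response vectors gives

$$\mathbb P(R\ge x)\le\sum_y\mathbb P\{R_q(w(V,y))\ge x\}\le L^ne^{-c_qx}.$$

Integrating $\min(1,L^ne^{-c_qx})$ over $x\ge0$ gives the bound on $\mathbb ER$.

**Part 3.** Let $\mathbb Q$ be the law under which $V$ keeps its distribution and $\mathbf Y\sim G^{\otimes n}$ is independent of $V$. The variables $V$ and $(\mathbf X,\mathbf A,\widetilde{\mathbf A})$ determine each other, so (S2) gives $d\mathbb P/d\mathbb Q=e^\Lambda$.

Under $\mathbb Q$, the law of $W$ is invariant under sign changes. Lemma A.1 therefore yields $\mathbb Q(\mathrm{TPP}\ge\pi)\le e^{-c_q\pi k}$. Also, the number of positive $W_j$ with $j\in\mathcal H_1$ is stochastically at most $\mathrm{Bin}(k,1/2)$. For $\pi\ge1/2$, Chernoff's bound gives $\mathbb Q(\mathrm{TPP}\ge\pi)\le e^{-k\{\log2-h(\pi)\}}$.

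Hence $\mathbb Q(\mathrm{TPP}\ge\pi)\le e^{-k\psi_q(\pi)}$. The result follows from $\mathbb P(E)\le\mathbb P(\Lambda>t)+e^t\mathbb Q(E)$, which holds for every event $E$.

**Part 1.** We may assume $I(X;Y)<\infty$. Take $G$ to be the marginal law of $Y$, so that $\mathrm{KL}(\mathbb P\|\mathbb Q)=nI(X;Y)$. By Lemma A.1,

$$\mathbb E_{\mathbb Q}e^{c_qR_q(W)}=\sum_{x=0}^me^{c_qx}\,\mathbb Q\{R_q(W)=x\}\le m+1.$$

The variational inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ now gives

$$c_q\,\mathbb ER_q(W)\le nI(X;Y)+\log(m+1).\tag{7}$$

This completes the proof. ∎

**Sharpness of $c_q$.** Take $n=1$, $D=I_m$ and $X$ uniform on $\{\pm1\}^m$, with $A=X$ and $\widetilde A=-X$. Let $m$ be large and put $d=\lfloor(qm-1)/(1+q)\rfloor$.

The cube can be covered by $L=\lceil m2^m/\binom md\rceil$ Hamming balls of radius $d$. Indeed, random centers leave at most $2^me^{-m}<1$ points uncovered in expectation. Let $Y$ be the index of a nearest center $x^{(Y)}$, with ties broken by index. This is a function of $X\beta^*$ when $\beta_j^*=2^j$.

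The statistic $W_j=x_j^{(Y)}(A_j-\widetilde A_j)/2$ has entries $\pm1$, at most $d$ of them negative. So (2) holds at $t=1$, and $R\ge m/(1+q)$. On the other hand, $I(X;Y)\le\log L=c_qm/(1+q)+o(m)$ by (5) and Stirling's formula. Parts 1 and 2 therefore fail with any larger constant.

## B Proof of Theorem 3.2, Parts 1–3

Condition (6) implies

$$n\to\infty,\qquad p=o(n),\qquad n=o(k),\qquad \tfrac n2\log(1+\rho)=(a+o(1))\,k\log2 .\tag{8}$$

By Cauchy–Schwarz, $\gamma_{\min}^2\le\kappa\rho$, so (6) also gives $\log m=o(n)$. Put $\nu=n-p$. We use the standard Chernoff bound

$$\mathbb P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2},\qquad x>0.\tag{9}$$

**Part 1.** With $G=\mathcal N(0,1+\rho)$,

$$\Lambda\le\frac n2\log(1+\rho)+\frac{\|\mathbf Y\|_2^2}{2(1+\rho)}.$$

The last term has law $\chi_n^2/2$. Apply Theorem 3.1(3) with $t=\frac n2\log(1+\rho)+n$. Then $\mathbb P(\Lambda>t)\to0$, and (8) gives $t-k\psi_q(\pi)\to-\infty$ for $\pi\in(\pi_q(a),1]$.

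**Part 2, screening.** The rows of $\mathbf C$ have covariance $\Sigma_C=\Sigma-\frac{\alpha_0}2D^\top D$, which satisfies

$$\Sigma_C\succeq\tfrac12\Sigma\succeq\tfrac{\alpha_0}2D^\top D .\tag{10}$$

Given $\mathbf C$, we have $\mathbf Y\sim\mathcal N(\mathbf C\beta^*,vI_n)$ with $v=1+\frac{\alpha_0}2\|\gamma^*\|_2^2\le1+\rho$.

Let $\hat\gamma_j$ and $\hat v$ be the usual least-squares estimates of $\gamma_j^*$ and $v$. Put $d_j=D_j(\mathbf C^\top\mathbf C)^{-1}D_j^\top$, so that $t_j=\hat\gamma_j/\sqrt{\hat vd_j}$. With probability tending to one, for all $j$ simultaneously,

$$\tfrac12\le\hat v/v\le2,\qquad|\hat\gamma_j-\gamma_j^*|\le2\sqrt{vd_j\log m},\qquad d_j\le8\kappa/\nu .$$

The first claim holds because $\nu\hat v/v\sim\chi^2_\nu$. The second fails with probability at most $2/m$, by the Gaussian tail bound. For the third, the inverse Wishart identity gives $D_j\Sigma_C^{-1}D_j^\top/d_j\sim\chi^2_{\nu+1}$. By (9) and (10), it fails with probability at most $m(e/4)^{\nu/2}\to0$.

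On this event every null has $|t_j|\le\sqrt{8\log m}<3\sqrt{\log m}$. Every non-null has

$$\sqrt2\,|t_j|\ge\Big\{\frac{\nu\gamma_{\min}^2}{8\kappa(1+\rho)}\Big\}^{1/2}-2\sqrt{\log m},$$

which is of larger order than $\sqrt{\log m}$ by (6). Hence $\mathbb P(\widehat{\mathcal H}=\mathcal H_1)\to1$.

**Part 2, decoding.** Define $\mathbf X(u)$ and $\mathrm{RSS}(u)$ using the deterministic set $\mathcal H_1$ in (3). We do not condition on the screening event. For fixed $u$, the rows of $(\mathbf X(u),\mathbf Y)$ are i.i.d. nondegenerate centered Gaussian vectors. Therefore $\mathrm{RSS}(u)\sim v(u)\chi^2_\nu$, where the population residual variance is

$$v(u)=1+\min_{b\in\mathbb R^p}\Big\{(\beta^*-b)^\top\Sigma_C(\beta^*-b)+\frac{\alpha_0}2\sum_{j\in\mathcal H_1}(\gamma_j^*-u_jD_jb)^2\Big\}.$$

For the all-ones vector, $b=\beta^*$ gives $v(\mathbf 1)=1$. Thus $\mathrm{RSS}(\mathbf 1)\le2\nu$ with probability tending to one. For general $u$, (10) shows that the expression in braces is at least

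$$\frac{\alpha_0}2\sum_{j:u_j=-1}\big\{(\gamma_j^*-D_jb)^2+(\gamma_j^*+D_jb)^2\big\}\ge\alpha_0\sum_{j:u_j=-1}(\gamma_j^*)^2.$$

Fix $\theta>0$ with $2\theta<q(1-2\theta)$. If $u$ has at least $\theta k$ negative entries, then $v(u)\ge\theta\rho_0$. By (6), (8) and (9), the probability that some such $u$ has $\mathrm{RSS}(u)\le2\nu$ is at most

$$2^k\Big(\frac{2e}{\theta\rho_0}\Big)^{\nu/2}=\exp\{(1-a+o(1))\,k\log2\}\to0 .$$

So, with probability tending to one, $\widehat{\mathcal H}=\mathcal H_1$ and every minimizer has fewer than $\theta k$ negative entries. Then $\sum_{j\in\mathcal H_1}(1-W_j)\le2\theta k$. At most $2\theta k$ non-nulls have $W_j\le0$, and all nulls have $W_j=0$.

For large $k$, the smallest nonzero $|W_j|$ therefore satisfies (2), and $\mathrm{TPP}\ge1-2\theta$. Since $\theta$ can be arbitrarily small, part 2 follows.

**Part 3.** Setting $\mathbf A_j=\widetilde{\mathbf A}_j=0$ and $W_j=0$ for discarded indices makes this a split knockoff procedure for $D$. Let $k'$ be the number of retained non-nulls. With probability tending to one, $|k'-a'k|\le k^{2/3}$.

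Fix any sequence of retained sets with this property. Deleting rows cannot decrease $\alpha_0$ or $\gamma_{\min}$, and cannot increase $\kappa$ or $m$. Thus (6) holds for the reduced matrix, whose threshold is $(a'+o(1))n^*$. As $a/a'>1$, part 2 shows that $k'-o_{\mathbb P}(k)$ non-nulls are selected. This holds along every such sequence, and hence for the random set. ∎

## C Proof of Theorem 3.2, Part 4

Let $s$ be the common value of the $s_j$. If $s=0$, then $\mathbf A=\widetilde{\mathbf A}$ and $W=0$. So assume $s>0$, and put $\rho'=\frac s2\|\gamma^*\|_2^2$. Since $s\le2\alpha_0$, we have $\rho'\le\rho$.

**Step 1: the hidden signs.** Represent $\boldsymbol\Delta_j=\epsilon_j\mathbf B_j$. Here $\mathbf B$ has the law of $\boldsymbol\Delta$, the vector $\epsilon$ is uniform on $\{\pm1\}^m$, and $\epsilon$, $\mathbf B$, $(\mathbf Z,\bar{\mathbf A})$ and the noise $\mathbf z$ are independent. Let $M=(\mathbf Z,\bar{\mathbf A},\mathbf B,\mathbf Y)$. By (S3), $W_j=\epsilon_jW_j^0$, where

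$$W^0=w(\mathbf Z,\bar{\mathbf A}+\mathbf B,\bar{\mathbf A}-\mathbf B,\mathbf Y)$$

is a function of $M$. Write $\zeta=(\epsilon_j)_{j\in\mathcal H_1}$ and

$$y=\mathbf Y-\mathbf C\beta^*=\sum_{j\in\mathcal H_1}\zeta_j\gamma_j^*\mathbf B_j+\mathbf z .$$

Given $M$, the null signs are independent and fair. Let $\phi_v$ denote the $\mathcal N(0,v)$ density. The posterior probability that $\zeta=u$ is $2^{-k}\mathcal L(u)/\bar{\mathcal L}$, where

$$\mathcal L(u)=\prod_{i=1}^n\frac{\phi_1\big(y_i-\sum_{j\in\mathcal H_1}u_j\gamma_j^*B_{ij}\big)}{\phi_{1+\rho'}(y_i)},\qquad\bar{\mathcal L}=2^{-k}\sum_u\mathcal L(u).$$

The function $\bar{\mathcal L}$ is the density of $(\mathbf B,y)$ with respect to the product of its marginal laws. Consequently $\mathbb P(\bar{\mathcal L}\le e^{-n})\le e^{-n}$, and the event

$$E=\{\bar{\mathcal L}>e^{-n},\ \|y\|_2^2\le2n(1+\rho')\}$$

has probability tending to one.

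**Step 2: two posterior draws are nearly orthogonal.** Draw $\zeta'$ from the posterior, independently of $\zeta$ given $M$. Choose $\theta\in(0,1/2)$ with $h(\theta)<(1-a)\log2$. On $E$, every $u$ has posterior probability at most

$$2^{-k}(1+\rho)^{n/2}e^{2n}=\exp\{-(1-a)k\log2+o(k)\}.$$

A Hamming ball of radius $\theta k$ has at most $e^{kh(\theta)}$ points. Hence the probability that $\zeta'$ lies within distance $\theta k$ of $\zeta$ tends to zero.

Now condition on $\zeta$, and fix $u$ at distance greater than $\theta k$ from it. The weighted overlap satisfies

$$\tau:=\frac{\sum_{j\in\mathcal H_1}(\gamma_j^*)^2u_j\zeta_j}{\|\gamma^*\|_2^2}\le1-\frac{2\theta\rho_0}\rho .$$

Put $\lambda=\tau\rho'/(1+\rho')$. Given $y_i$, the sum $\sum_ju_j\gamma_j^*B_{ij}$ is Gaussian with mean $\lambda y_i$ and some constant variance $v'$. The $i$th factor of $\mathcal L(u)$ therefore has expectation

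$$\int\phi_{1+v'}\big((1-\lambda)x\big)\,dx=\frac1{1-\lambda}.$$

The rows are independent given $\zeta$, so (6) and (8) give

$$\mathbb E\{\mathcal L(u)\mid\zeta\}=(1-\lambda)^{-n}\le\Big(\frac\rho{2\theta\rho_0}\Big)^n=e^{o(k)}.$$

For fixed $\eta>0$, Hoeffding's inequality shows that at most a fraction $2e^{-\eta^2k/2}$ of all $u$ satisfy $|\langle u,\zeta\rangle|\ge\eta k$. Using $\bar{\mathcal L}>e^{-n}$ on $E$, we obtain

$$\mathbb P(|\langle\zeta,\zeta'\rangle|\ge\eta k)\le o(1)+e^n\cdot2e^{-\eta^2k/2}\cdot e^{o(k)}\to0 .$$

Thus $\mathbb E\langle\zeta,\zeta'\rangle^2=o(k^2)$. The matrix $\Gamma=\mathbb E(\zeta\zeta^\top\mid M)$ satisfies $\mathbb E\|\Gamma\|_F^2=\mathbb E\langle\zeta,\zeta'\rangle^2$. Uniformly over $M$-measurable vectors $g\in[-1,1]^k$, it follows that

$$\mathbb E\langle g,\zeta\rangle^2=\mathbb E\,g^\top\Gamma g\le k\,\mathbb E\|\Gamma\|_F=o(k^2).\tag{11}$$

**Step 3: the filter makes few selections.** List the nonzero coordinates of $W$ by decreasing magnitude, breaking ties by index. This order is a function of $M$. Among the first $\ell$ coordinates, let $F^1_\ell$ be the sum of the non-null signs and $F^0_\ell$ the sum of the null signs.

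For a fixed integer $b$, cut the ordered non-nulls into $b$ consecutive blocks of size at most $\lceil k/b\rceil$. By (11), the sum of signs in each block is $o_{\mathbb P}(k)$. So $\max_\ell|F^1_\ell|\le\lceil k/b\rceil+o_{\mathbb P}(k)$. Since $b$ is arbitrary, $\max_\ell|F^1_\ell|=o_{\mathbb P}(k)$.

Fix $\pi>0$ and put $\delta=(1-q)/\{2(1+q)\}$. If $R\ge\pi k$, the prefix ending at the threshold has length $\ell\ge\pi k$ and satisfies $F^1_\ell+F^0_\ell\ge2\delta\ell$. Then either $F^1_\ell\ge\delta\pi k$ or $F^0_\ell\ge\delta\ell$. Hoeffding's inequality, conditional on $M$, gives

$$\mathbb P(R\ge\pi k)\le o(1)+\sum_{\ell\ge\pi k}e^{-\delta^2\ell/2}\to0 .\qquad∎$$

## D Proof of Theorem 4.2

**Part 1.** Since $D^\top D=pI_p-\mathbf 1\mathbf 1^\top$, we have $\alpha_0=1/p$. Moreover $\kappa=2$, $\gamma_{\min}=1$, $\rho=r$ and $\rho_0=r(p-r)/p\ge r/2$. Finally, $p+2r\log m=o(rp/\log r)$ when $r\to\infty$. This verifies (6).

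**Part 3.** All three designs have exchangeable coordinates, so Section 2.4 gives validity.

Fix a non-null $j$, and let $\mu=|\mathbb EU_{ij}|$ and $\omega=\mathbb EU_{ij}^2$. Suppose that $n\mu^2/(\omega\log m)\to\infty$. Chebyshev's inequality gives $|\sum_iU_{ij}|\ge n\mu/2$ with probability tending to one, and Markov's inequality gives $\sum_iU_{ij}^2=O_{\mathbb P}(n\omega)$. Hence $j$ is selected with probability tending to one. By symmetry this probability is the same for all non-nulls, so $\mathrm{TPP}\to1$.

It remains to compute $\mu^2/\omega$. Write $\varphi(x)=\tanh(x/2)$, so that $\mathbb E(Y\mid X)=\varphi(X\beta^*)$ in both binary models.

- In the linear model, $\mu=1$ and $\omega=2r+4$.
- In the logistic model, $\omega=2$. Gaussian integration by parts gives $\mu=\lambda_r:=\mathbb E\varphi'(X\beta^*)$. Restricting the expectation to $|X\beta^*|\le1$ shows that $\lambda_r\ge c/\sqrt r$ for an absolute constant $c>0$.
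- In the Bradley–Terry model, $X\beta^*\in\{0,\pm1\}$, so $\mathbb E(Y\mid X)=\varphi(1)X\beta^*$. Also $\mathbb EX^\top X=D^\top D/m$. Therefore $\mu=\varphi(1)p/m$ and $\omega=2p/m$, and $\mu^2/\omega=\varphi(1)^2/(p-1)$.

In each case, $n/n_{\rm b}\to\infty$ is sufficient.

**Part 2.** Impossibility follows from Theorem 3.1(2) in the logistic model, where $k\ge rp/2$. In the Bradley–Terry model it follows from Corollary 4.1.

For attainment we use a pilot sample with trivial knockoffs, as in the data recycling of Barber and Candès (2019). On the first $\lfloor n/2\rfloor$ rows set $A=\widetilde A=0$. Apply (4) to these rows to obtain a swap-invariant set $\widehat{\mathcal H}$. On the remaining rows, proceed as follows.

- In the logistic model, use the normal construction with $\alpha=s_1=\dots=s_m=1/p$.
- In the Bradley–Terry model, set $A_j=\xi\mathbf 1\{J=j\}$ and $\widetilde A_j=\xi'\mathbf 1\{J=j\}$, with a fresh fair sign $\xi'$ for each row. Then $Z=0$.

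Both constructions satisfy (S1) and (S2). The statistic

$$W_j=\mathbf 1\{j\in\widehat{\mathcal H}\}\big(|\mathbf Y^\top\mathbf A_j|-|\mathbf Y^\top\widetilde{\mathbf A}_j|\big)$$

satisfies (S3). For a non-null $j$ and a row outside the pilot sample, $\mathbb E(Y\widetilde A_j)=0$, and the variables $YA_j$ and $Y\widetilde A_j$ have the same second moment. Furthermore,

$$\frac{\{\mathbb E(YA_j)\}^2}{\mathbb E\{(YA_j)^2\}}=\begin{cases}\lambda_r^2/p\ge c^2/(rp)&\text{(logistic)},\\ \varphi(1)^2/m&\text{(Bradley–Terry)}.\end{cases}$$

If $n/n_{\rm kn}\to\infty$, Chebyshev's inequality and part 3 give $\mathbb P(W_j>0)\to1$, uniformly over non-nulls. The expected number of nulls in $\widehat{\mathcal H}$ is at most $q$. So $k-o_{\mathbb P}(k)$ non-nulls have positive statistics, and only $o_{\mathbb P}(k)$ statistics are negative. Since $k\to\infty$, rule (2) selects all positive statistics with probability tending to one. ∎

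## E Proof of Theorem 5.1

**Part 1.** Let $\mathcal U$ be the union of those $S_t$ for which $N_t\le\sqrt q\,|S_t|$. Each such set has size at most $R_{\sqrt q}(W^{(t)})$. Applying (7) at level $\sqrt q$ to each run gives

$$\mathbb E|\mathcal U|\le K\{nI(X;Y)+\log(m+1)\}/c_{\sqrt q}.$$

Every other run has $|S_t|/(1+N_t)\le1/\sqrt q$, so $\sum_{j\notin\mathcal U}e_j\le m/\sqrt q$. Each selected index has $e_j\ge m/(q|\widehat{\mathcal S}_e|)$. It follows that $|\widehat{\mathcal S}_e\setminus\mathcal U|\le\sqrt q\,|\widehat{\mathcal S}_e|$, and therefore $(1-\sqrt q)|\widehat{\mathcal S}_e|\le|\mathcal U|$.

**Part 2.** Here $n^*I(X;Y)=k\log2$ and $K\log(m+1)=o(k)$, so the impossibility claim follows from part 1.

For attainment, assign each pair independently and uniformly to one of the $K$ runs. In each run, apply the procedure of Theorem 3.2(2) to the assigned rows of $D$. Each run is valid and uses (2), so the aggregate controls the FDR.

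Consider one run. Since $p/K\gg\log p$, binomial tail bounds show that, with probability tending to one, it contains $(1+o(1))k/K$ non-nulls and its graph has maximum degree at most $2p/K$. The Laplacian of that graph then has norm at most $4p/K$. For the reduced problem,

$$\alpha_0\ge\frac K{4p},\qquad\rho_0\ge(1+o(1))\frac p{16},\qquad\rho=\lfloor p/2\rfloor .$$

Its threshold is $(1+o(1))n^*/K$, which is of larger order than $p\log p$. Hence (6) holds for the reduced problem.

Fix $\eta\in(0,1)$ with $\eta\le q(1-\eta)^2$. By the decoding step in Section B, with probability tending to one this run satisfies

$$|S_t\cap\mathcal H_1|\ge(1-\eta)k/K,\qquad1+N_t\le\eta k/K .$$

The runs have the same marginal law. By Markov's inequality, at least $(1-\eta)K$ of them satisfy both inequalities with probability tending to one.

The sets $S_t$ are disjoint, so at least $(1-\eta)^2k$ non-nulls have

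$$e_j\ge\frac m{\eta k}\ge\frac m{q(1-\eta)^2k}.$$

The e-BH procedure selects all of them. Since $\eta$ can be arbitrarily small, $\mathrm{TPP}\to1$ in probability. ∎
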